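# How Forecastable Is a Time Series under Dobrushin's Condition?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much of a stationary time series can be forecast under Dobrushin's condition, the hypothesis used by Wu et al. (2025) to bound the pretraining error of time series foundation models. If the Dobrushin coefficient is at most $\alpha<1$, the past explains at most a fraction $\frac{1-\sqrt{1-\alpha^2}}{1+\sqrt{1-\alpha^2}}$ of the variance of any function of the future. If the log-coefficient is at most $\lambda\le 1/2$, it explains at most $\tanh^2(\lambda/2)$ of the variance of any function of the next observation. Both constants are attained, and they hold for every state space and every forecaster. Below the threshold $1/2$ required by the pretraining bound, no model improves on the squared error of the series mean by 6%. The proofs rest on a Gaussian comparison theorem and a Levinson-type recursion for log-influences. We also show that no nontrivial autoregression with Gaussian noise satisfies Dobrushin's condition.

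## 1 Introduction

Time series foundation models such as MOIRAI (Woo et al., 2024) are pretrained on many series and then asked to forecast new ones. Wu et al. (2025) propose a theory with two parts. Transformers can fit an autoregression in context, and pretraining generalizes when each series satisfies Dobrushin's condition, in the logarithmic form $\alpha_{\log}<1/2$ of Dagan et al. (2019). The two parts make opposite demands on the data: forecasting needs dependence, and Dobrushin's condition limits it. This paper asks *how much forecasting the condition leaves room for*.

The answer is not evident from the definition. The condition constrains the law of an observation given both its past and its future. It allows infinite memory, interactions of any order, and any number of covariates.

We answer the question exactly. Put
$$r(\alpha)=\frac{1-\sqrt{1-\alpha^2}}{\alpha},\qquad\text{so that}\qquad \alpha=\frac{2r}{1+r^2},\qquad r^2=\frac{1-\sqrt{1-\alpha^2}}{1+\sqrt{1-\alpha^2}}.$$
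Over stationary series, the supremum of the fraction of variance explained by the past is as follows.

| Hypothesis | Function of the next observation | Function of the whole future |
|---|---|---|
| Dobrushin coefficient $\le\alpha<1$ | $r(\alpha)^2$ | $r(\alpha)^2$ |
| Log-coefficient $\le\lambda\le1/2$ | $\tanh^2(\lambda/2)$ | $r(\lambda)^2$ |
| Log-coefficient $\le 1/2$ | $5.998\ldots\%$ | $7-4\sqrt3=7.179\ldots\%$ |

General inequalities for Dobrushin systems, which do not use stationarity, cannot give these values. A pair of correlated signs already reaches $\alpha^2$ under the first hypothesis and $\tanh^2\lambda$ under the second, or 25% and 21% at the value $1/2$.

We make three contributions.

- We prove that any system with a contractive matrix of pairwise conditional correlations is at most as predictable as an explicit Gaussian system (Theorem 3.2). Solving the resulting Gaussian extremal problem gives $r(\alpha)^2$ (Theorem 3.3).
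- For the next observation under the log-coefficient, the Gaussian bound $r(\lambda)^2$ is not sharp. A recursion for log-influences gives the exact constant throughout the range used by Wu et al. (Theorem 3.5).
- We draw consequences for foundation models. Dobrushin's condition excludes autoregressions with Gaussian noise (Theorem 4.1) and bounds the condition number of in-context regression (Theorem 4.3). Its logarithmic form makes the context average nearly optimal (Corollary 4.4).

**Organization.** Section 2 gives the definitions, Section 3 the bounds, and Section 4 the consequences. Section 5 presents the extremal series and Section 6 concludes. Related work and proofs are in the appendix.

**Notations.** We write $X_S=(X_i)_{i\in S}$, and $x_{-i}$ for $x$ without its $i$-th coordinate. Norms of random variables are $L^2$ norms, and norms of matrices and operators are operator norms. Total variation distance takes values in $[0,1]$. Appendix A lists the main symbols.

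## 2 Problem Setup

Observations take values in a standard Borel space, for example $\mathbb R^d$, patches of $\mathbb R^d$, or a token vocabulary.

### 2.1 Weak Dependence

**Definition 2.1 (Dobrushin coefficient).** Let $P_i(\cdot\mid x_{-i})$ be a version, defined for all $x_{-i}$, of the law of $X_i$ given the rest of $X_{1:T}$. Let $I_{j\to i}$ be the supremum of the total variation distance between $P_i(\cdot\mid x_{-i})$ and $P_i(\cdot\mid x'_{-i})$, over $x,x'$ that differ only at $j$. Set $\alpha(X_{1:T})=\max_i\sum_{j\ne i}I_{j\to i}$.

**Definition 2.2 (Log-coefficient).** Suppose $X_{1:T}$ has a positive density $p$ with respect to a product measure. The log-influence is
$$\beta_{ij}=\frac14\sup\log\frac{p(x_i,x_j,x_{-i-j})\,p(x_i',x_j',x_{-i-j})}{p(x_i',x_j,x_{-i-j})\,p(x_i,x_j',x_{-i-j})}.$$
Set $\alpha_{\log}(X_{1:T})=\max_i\sum_{j\ne i}\beta_{ij}$.

An upper bound on either coefficient means that some version satisfies it. Let $\mathsf D(\alpha)$ be the class of stationary sequences $(X_t)_{t\in\mathbb Z}$ with $\alpha(X_{1:T})\le\alpha$ for all $T$. Define $\mathsf L(\lambda)$ in the same way using $\alpha_{\log}$. Since $I_{j\to i}\le\tanh\beta_{ij}$ (Lemma C.1), we have $\mathsf L(\lambda)\subset\mathsf D(\lambda)$. Throughout, $\alpha,\lambda\in(0,1)$.

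### 2.2 Forecastability

For a nonconstant $Y\in L^2$, let
$$R^2(Y\mid\mathcal F)=1-\frac{\mathbb E\operatorname{Var}(Y\mid\mathcal F)}{\operatorname{Var}Y}.$$
This is the largest relative reduction in squared error, compared with predicting the mean, that a forecaster with information $\mathcal F$ can achieve. We study
$$R^2_{\rm step}(X)=\sup_fR^2\big(f(X_1)\mid X_{\le0}\big),\qquad R^2_{\rm path}(X)=\sup_fR^2\big(f(X_1,X_2,\dots)\mid X_{\le0}\big).$$
Both are squared maximal correlations.

## 3 Forecastability

### 3.1 Warm Up: Arbitrary Windows

We first record what holds without stationarity.

**Proposition 3.1.** If $\alpha(X_{1:T})\le\alpha$, then $R^2(f(X_A)\mid X_B)\le\alpha^2$ for all disjoint $A,B$ and all $f$.

The proof is in Appendix D.2. Two uniform signs with correlation $\alpha$ attain the bound. In a stationary series, however, influence must be shared between the two directions of time. To use this we need to keep track of the whole influence matrix.

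### 3.2 Comparison with a Gaussian System

Consider variables $X_1,\dots,X_n$ and a $\sigma$-field $\mathcal G$. On $L^2(\mathcal G,X_{1:n})$ define
$$E_S=\mathbb E[\,\cdot\mid\mathcal G,X_{S^c}],\qquad Q_i=\mathrm{Id}-E_i,\qquad c_{ij}=\|E_iE_j-E_{\{i,j\}}\|.$$
Thus $c_{ij}$ is the maximal correlation of $X_i$ and $X_j$ given everything else. Call the system *irreducible* if every $h$ with $Q_1h=\dots=Q_nh=0$ is $\mathcal G$-measurable.

**Theorem 3.2 (Gaussian Comparison).** Let the system be irreducible. Let $C$ be symmetric with zero diagonal, $C_{ij}\ge c_{ij}$, and $\|C\|<1$. Let $Z\sim N(0,(\mathrm{Id}-C)^{-1})$. For disjoint $A,B$, let $\rho_Z(A,B)$ be the largest canonical correlation between $Z_A$ and $Z_B$. Then every $f\in L^2(\mathcal G,X_A)$ satisfies
$$\mathbb E\operatorname{Var}(f\mid\mathcal G,X_B)\ \ge\ \big(1-\rho_Z(A,B)^2\big)\,\mathbb E\operatorname{Var}(f\mid\mathcal G).$$

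The proof is in Appendix D.1. The constant is optimal for every $C$, $A$ and $B$, since $X=Z$ has $c_{ij}=C_{ij}$.

**Theorem 3.3 (Forecastability under Dobrushin's Condition).** For $0<\alpha<1$,
$$\max_{\mathsf D(\alpha)}R^2_{\rm step}=\max_{\mathsf D(\alpha)}R^2_{\rm path}=\sup_{\mathsf L(\alpha)}R^2_{\rm path}=r(\alpha)^2 .$$

The upper bound is proved in Appendix D.3, and Section 5 gives the matching series. Explaining half of the variance therefore requires $\alpha>0.94$. Explaining 90% requires $\alpha>0.998$, where the factor $1/(1-\alpha)$ common to concentration and generalization bounds exceeds 700.

**Remark 3.4.** The proof also gives a nonlinear form of the Szegő–Kolmogorov formula. For $X\in\mathsf D(\alpha)$, let $c_k$ be the maximal correlation of $X_0$ and $X_k$ given all other observations. Put $s(\theta)=(1-2\sum_{k\ge1}c_k\cos k\theta)^{-1}$. Then
$$1-R^2_{\rm step}(X)\ \ge\ \frac{\exp\int\log s}{\int s},$$
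where the integrals are averages over $[0,2\pi]$.

### 3.3 The Next Observation under the Log-Coefficient

**Theorem 3.5 (Forecastability under the Log-Condition).** For $0<\lambda\le1/2$,
$$\max_{\mathsf L(\lambda)}R^2_{\rm step}=\tanh^2(\lambda/2).$$
More precisely, let $X$ be stationary with $\alpha_{\log}(X_{1:T})\le\lambda$ for a single $T$. Let $\rho_t$ be the maximal correlation between $X_t$ and $X_{1:t-1}$. Then
$$\frac1T\sum_{t=1}^T\operatorname{artanh}\rho_t\le\frac\lambda2.\tag{1}$$

The proof is in Appendix D.4. By stationarity, the bound $\tanh^2(\lambda/2)$ also holds for $f(X_h)$ at every horizon $h\ge1$. It therefore applies to squared error summed over covariates and horizons.

## 4 Consequences for Foundation Models

### 4.1 Autoregressions

**Theorem 4.1 (Autoregressions Violate the Condition).** Suppose $\alpha(X_{1:T})<1$. Suppose a real function of $X_T$ has the form $Y=m(X_{1:T-1})+\epsilon$, with $\epsilon$ independent of $X_{1:T-1}$.

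(a) The regression function $m$ is essentially bounded.

(b) If $\mathbb Ee^{s\epsilon}<\infty$ for all real $s$, then $m$ is almost surely constant.

Moreover, let $X_t=\sum_{k=1}^qa_kX_{t-k}+\epsilon_t$ be stationary and real-valued, with some $a_k\neq0$ and with nondegenerate $\epsilon_t$ independent of the past. Then $\alpha(X_{1:T})\ge1$ for all $T>q$, whatever the noise law.

The proof is in Appendix D.5. Part (b) covers Gaussian and bounded noise, nonlinear $m$, and arbitrary covariates. In particular, the hypotheses of Corollary 4.6 and Proposition 4.8 of Wu et al. (2025), read with noise independent of the past, hold only when the target is a constant plus noise.

**Remark 4.2.** The tail assumption in (b) cannot be dropped. With standard Laplace noise and $|m|\le b$, the stationary chain $X_t=m(X_{t-1})+\epsilon_t$ has $\beta_{t,t+1}\le b$ and so lies in $\mathsf L(2b)$.

### 4.2 Conditioning and the Value of Pretraining

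The depth of the transformer of Wu et al. depends on the condition number of the regression, which they assume bounded. At the population level, Dobrushin's condition controls it.

**Theorem 4.3 (Conditioning).** Let $X\in\mathsf D(\alpha)$ be square integrable with values in $\mathbb R^d$. Put $S=\mathbb E\operatorname{Cov}(X_0\mid X_{\mathbb Z\setminus\{0\}})$ and $\Gamma_q=\operatorname{Cov}(X_{1:q})$. For every $q$,
$$\frac{\mathrm{Id}_q\otimes S}{1+\alpha}\preceq\Gamma_q\preceq\frac{\mathrm{Id}_q\otimes S}{1-\alpha}.$$

For a nonconstant univariate series, the condition number is at most $(1+\alpha)/(1-\alpha)$. Gradient descent on the centered population loss, with step size $(1-\alpha^2)/S$, then contracts by a factor $\alpha$ per step at every lag order.

**Corollary 4.4 (Value of Pretraining).** Draw the law of a test series from a meta distribution supported on $\mathsf L(1/2)$. Let $Y_t=f(X_t)$ be the target, and let $\sigma^2<\infty$ be its variance within a series, averaged over the meta distribution. Every forecaster of $Y_1$ based on $X_{\le0}$ and independent pretraining data has mean squared error at least
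$$\sigma^2/\cosh^2(1/4)\ \ge\ 0.94\,\sigma^2 .$$
The average of the last $n$ target values has mean squared error at most $\sigma^2(1+\sqrt{2/n})^2$.

Both results are proved in Appendix D.6. A single attention head with constant weights computes this average. For long contexts, all further depth, width, covariates and pretraining can remove at most about 6% of its error.

### 4.3 Example: Gaussian AR(1)

Let $X_t=aX_{t-1}+\epsilon_t$ with Gaussian noise and $0<|a|<1$. By Theorem 4.1, this series violates Dobrushin's condition however small $a$ is. Yet $c_1=|a|/(1+a^2)$, all other $c_k$ vanish, and $R^2_{\rm step}=a^2=r(2c_1)^2$. So the AR(1) process lies outside $\mathsf D(\alpha)$, but it is the extremal Gaussian system with which that class is compared.

## 5 Extremal Series

**The two-state chain.** Let $X$ be the stationary symmetric Markov chain on $\{\pm1\}$ with $\mathbb E[X_1\mid X_{\le0}]=rX_0$, where $r=\tanh b$ and $b>0$. Its windows have density proportional to $\exp(b\sum_tx_tx_{t+1})$, so $X\in\mathsf L(2b)$.

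An interior site has conditional mean $\tanh(b(x_{t-1}+x_{t+1}))$, so each neighbour has influence $\frac12\tanh2b$. An endpoint receives influence $\tanh b$. Hence $X\in\mathsf D(\alpha)$ with $\alpha=\tanh 2b=2r/(1+r^2)$.

Since $R^2_{\rm step}=r^2$, this chain attains the maxima in Theorems 3.3 and 3.5. The ratio of the extreme values of its spectral density is $(1+r)^2/(1-r)^2=(1+\alpha)/(1-\alpha)$. Theorem 4.3 is therefore sharp as $q\to\infty$.

**Long-range chains.** Under the log-condition, an aggregate can be more predictable than any single observation is allowed to be.

**Proposition 5.1.** For each $\lambda\in(0,1)$ there are $\{\pm1\}$-valued series in $\mathsf L(\lambda)$, and lengths $N$, for which the correlation between $\sum_{t=1}^NX_t$ and $\sum_{t=1-N}^0X_t$ is arbitrarily close to $r(\lambda)$.

The proof is in Appendix D.7.

## 6 Conclusion

Among stationary series with a given Dobrushin coefficient, the two-state Markov chain is the easiest to forecast. Longer memory, nonlinearity and more covariates do not help. A guarantee proved under $\alpha_{\log}<1/2$ therefore covers only those stationary series on which the mean is nearly optimal. The conditional correlations $c_k$ may be a better basis for a theory of pretraining, since $2\sum_kc_k<1$ holds for every stationary Gaussian AR(1) process.

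**Limitations.** The results concern squared loss. The constants in the table require stationarity and a bound on all window lengths, whereas Wu et al. assume only equal marginals in one window. In that generality Proposition 3.1 gives a cap of 25%. We do not determine the one-step constant for $1/2<\lambda<1$, which lies between $\tanh^2(\lambda/2)$ and $r(\lambda)^2$.

**Impact Statement.** This work is mathematical and uses no data. Its bounds describe the reach of an assumption and do not limit what models can achieve on real series.

# Supplementary Material

## A Table of Notations

| Symbol | Meaning |
|---|---|
| $I_{j\to i}$, $\beta_{ij}$ | Influence and log-influence |
| $E_S$, $Q_i$ | Conditional expectation given everything outside $S$, and $\mathrm{Id}-E_i$ |
| $c_{ij}$, $c_k$ | Maximal correlation of a pair given all other variables |
| $K=\mathrm{Id}-C$ | Precision matrix of the comparison Gaussian |
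| $\mathsf D(\alpha)$, $\mathsf L(\lambda)$ | Stationary series with bounded coefficient or log-coefficient |

## B Related Works

**Learning and forecasting under dependence.** Dagan et al. (2019) introduced the log-coefficient to prove uniform convergence, and Wu et al. (2025) brought it to time series pretraining. Learning under the total variation condition is studied further in arXiv:2612.24970. These works ask what dependence costs a learner. We ask how much signal the permitted dependence can carry. Catt (2026) studies forecastability through mutual information.

**Correlation inequalities.** Under the condition of Dobrushin (1968), covariance and Poincaré inequalities are due to Föllmer (1982) and L. Wu (2006). Peyre (2010) bounds maximal correlations of blocks using pair correlations under partial conditioning. Kassabov (2011) controls arrangements of subspaces through the matrix $\mathrm{Id}-C$ of pairwise angles, and we take the geometric viewpoint of Theorem 3.2 from his work.

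The matrix $(c_{ij})$ is the pairwise spectral influence matrix of Leake and Oveis Gharan (2025). For finite spin spaces, their two-site bound by hitting probabilities corresponds to the case $|A|=|B|=1$ of Theorem 3.2. Sharp results on block dynamics and block factorization appear in Leake and Li (2026) and arXiv:2612.46366. A two-block spectral gap is a bound on maximal correlation, so we claim no novelty for Proposition 3.1, nor for Appendix C.

To our knowledge, the comparison with the exact Gaussian canonical correlation of arbitrary blocks is new, as are the stationary constants in Theorems 3.3 and 3.5.

## C Additional Theoretical Background

The constant in part (b) of the next lemma goes back to Birkhoff (1957).

**Lemma C.1.** (a) Suppose that almost every two conditional laws of $U$ given $V$ are within total variation distance $s$, and those of $V$ given $U$ are within $t$. Then the maximal correlation of $U$ and $V$ is at most $\sqrt{st}$.

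(b) If $(U,V)$ has log-influence at most $b$, one can take $s=t=\tanh b$.

*Proof.* (a) The operator $Mf=\mathbb E[\mathbb E[f\mid V]\mid U]$ is positive semidefinite on centered functions of $U$, and its norm is the squared maximal correlation. It contracts essential oscillation by a factor $st$. For bounded centered $f$ of norm one, Jensen's inequality for the spectral measure gives
$$\langle f,Mf\rangle^n\le\langle f,M^nf\rangle\le(st)^n\operatorname{osc}f.$$
Take $n$-th roots, let $n\to\infty$, and use density.

(b) The likelihood ratio $L$ of two conditional laws has mean one and lies in an interval $[\ell,u]$ with $u=e^{4b}\ell$. For $b>0$, convexity gives
$$\mathbb E(L-1)_+\le\frac{(u-1)(1-\ell)}{u-\ell}\le\frac{u+\ell-2\sqrt{u\ell}}{u-\ell}=\tanh b .$$
For $b=0$ the two laws coincide. ∎

The next lemma uses the standard method of squaring a sum of projections (cf. Fannes et al., 1992; Kassabov, 2011).

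**Lemma C.2.** (a) For $i\ne j$ and every $\phi$, we have $\langle Q_i\phi,Q_j\phi\rangle\ge-c_{ij}\|Q_i\phi\|\|Q_j\phi\|$.

(b) Under the hypotheses of Theorem 3.2, $H=\sum_iQ_i$ is invertible on $L^2(\mathcal G)^\perp$, and
$$\mathbb E\operatorname{Var}(h\mid\mathcal G)\le\frac1{1-\|C\|}\sum_i\|Q_ih\|^2 .$$

*Proof.* (a) We may assume $E_{\{i,j\}}\phi=0$ and $\|\phi\|=1$. The claim is immediate if $E_i\phi$ or $E_j\phi$ equals $0$ or $\phi$. Otherwise write
$$E_i\phi=\cos s\,(\cos s\,\phi+\sin s\,e),\qquad E_j\phi=\cos t\,(\cos t\,\phi+\sin t\,e'),$$
with $s,t\in(0,\pi/2)$ and unit vectors $e,e'\perp\phi$. Put $\tau=\langle e,e'\rangle$.

The cosine between $E_i\phi$ and $E_j\phi$ is $\cos s\cos t+\tau\sin s\sin t$, and it is at most $c_{ij}$. The cosine between $Q_i\phi$ and $Q_j\phi$ is $\sin s\sin t+\tau\cos s\cos t$. The two cosines sum to $(1+\tau)\cos(s-t)\ge0$, which proves (a).

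(b) By (a),
$$\|H\phi\|^2\ge(1-\|C\|)\sum_i\|Q_i\phi\|^2=(1-\|C\|)\langle\phi,H\phi\rangle.$$
So the nonzero spectrum of $H$ is at least $1-\|C\|$. Irreducibility gives $\ker H=L^2(\mathcal G)$. ∎

**Lemma C.3.** Let $\alpha(X_{1:T})\le\alpha<1$. Then the matrix $c=(c_{ij})$ satisfies $\|c\|\le\alpha$, and hence $\sum_{i,j}c_{ij}\le\alpha T$. For every set of sites $\Lambda$, the system $X_\Lambda$ is irreducible with $\mathcal G=\sigma(X_{\Lambda^c})$.

*Proof.* Lemma C.1, applied conditionally, gives $c_{ij}\le\sqrt{I_{i\to j}I_{j\to i}}$. Let $D_{ij}=I_{j\to i}$, with zero diagonal. Cauchy–Schwarz over closed walks and their reversals gives
$$\operatorname{tr}c^{2n}\le\operatorname{tr}D^{2n}\le T\alpha^{2n}.$$
So $\|c\|\le\alpha$.

Let $P$ be the kernel that resamples a uniform site of $\Lambda$ using $P_i$. Start two copies from configurations that agree off $\Lambda$, and couple each update maximally. The largest disagreement probability over sites shrinks by a factor $1-(1-\alpha)/|\Lambda|$ per step. So for bounded $h$, the function $P^nh$ becomes uniformly close to a function of $x_{\Lambda^c}$.

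If $Q_ih=0$ for all $i\in\Lambda$, then $h=P^nh$ almost surely, so $h$ is $\mathcal G$-measurable. Truncation preserves the equations $Q_ih=0$ and handles unbounded $h$. ∎

## D Proofs

### D.1 Proof of Theorem 3.2

Put $K=\mathrm{Id}-C$ and $\rho=\rho_Z(A,B)$. By the Neumann series, every principal submatrix of $K$ has an entrywise nonnegative inverse. This gives a maximum principle: if $x\ge0$ off a set $S$ and $Kx\ge0$ on $S$, then $x\ge0$.

**Step 1: decomposing $f$.** We may assume $\mathbb E[f\mid\mathcal G]=0$ and $f\ne0$. By Lemma C.2(b), $f=\sum_ih_i$ with $h_i=Q_i\phi$ for a single function $\phi$. Put $\eta_i=\|h_i\|$. Lemma C.2(a) gives
$$\langle h_i,h_j\rangle\ge-C_{ij}\eta_i\eta_j\quad(i\neq j),\qquad\text{hence}\qquad\langle f,h_i\rangle\ge\eta_i(K\eta)_i.\tag2$$
For $i\notin A$ we have $Q_if=0$, so $\langle f,h_i\rangle=0$. Therefore $(K\eta)_i\le0$ off $A$. When $\eta_i=0$, this holds directly because $C\ge0$.

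**Step 2: two harmonic extensions.** Let $u$ and $v$ be the vectors equal to $\eta$ on $A$ such that

- $Ku=0$ off $A$;
- $v=0$ on $B$, and $Kv=0$ off $A\cup B$.

The maximum principle gives $\eta\le u$ and $0\le v\le u$. Hence $K\eta\ge Ku$ on $A$, and (2) yields
$$\|f\|^2=\sum_{i\in A}\langle f,h_i\rangle\ge\sum_{i\in A}u_i(Ku)_i=u^\top Ku=:V>0.\tag3$$
By the Schur complement formula,
$$V=\eta_A^\top\operatorname{Cov}(Z_A)^{-1}\eta_A,\qquad v^\top Kv=\eta_A^\top\operatorname{Cov}(Z_A\mid Z_B)^{-1}\eta_A.$$
Since $\operatorname{Cov}(Z_A\mid Z_B)\succeq(1-\rho^2)\operatorname{Cov}(Z_A)$, we obtain
$$v^\top Kv\le V/(1-\rho^2).\tag4$$

**Step 3: a test function.** Choose $t\in[0,1]^n$ with $v_i=t_iu_i$, $t=1$ on $A$, and $t=0$ on $B$. Define
$$g=\sum_it_ih_i,\qquad \mathcal E=\frac12\sum_{i,j}C_{ij}u_iu_j(t_i-t_j)^2 .$$
Every symmetric matrix $\Gamma$ satisfies
$$\sum_{i,j}t_it_j\Gamma_{ij}=\sum_it_i^2\sum_j\Gamma_{ij}-\frac12\sum_{i,j}(t_i-t_j)^2\Gamma_{ij}.$$
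With $\Gamma_{ij}=u_iK_{ij}u_j$, this gives $v^\top Kv=V+\mathcal E$. With $\Gamma_{ij}=\langle h_i,h_j\rangle$, together with (2) and $\eta\le u$, it gives $\|g\|^2\le\|f\|^2+\mathcal E$.

**Step 4: conclusion.** Only indices outside $B$ occur in $g$, so $g\perp L^2(\mathcal G,X_B)$. Also $\langle f,g\rangle=\|f\|^2$. Thus $\|f\|^2\le\|f-\mathbb E[f\mid\mathcal G,X_B]\|\,\|g\|$. By (3) and (4),
$$\frac{\mathbb E\operatorname{Var}(f\mid\mathcal G,X_B)}{\|f\|^2}\ge\frac{\|f\|^2}{\|f\|^2+\mathcal E}\ge\frac V{V+\mathcal E}\ge1-\rho^2.\qquad∎$$

### D.2 Proof of Proposition 3.1

**Lemma D.1.** Let $A,B$ partition the sites, and let $0<r<1$. Form $C^{(r)}$ by dividing the entries of $C$ between $A$ and $B$ by $r$. If $\|C^{(r)}\|\le1$, then $\rho_Z(A,B)\le r$.

*Proof.* Since $\mathrm{Id}-C^{(r)}\succeq0$, its Schur complement gives $K_{AB}K_{BB}^{-1}K_{BA}\preceq r^2K_{AA}$. Hence
$$\operatorname{Cov}(Z_A)^{-1}=K_{AA}-K_{AB}K_{BB}^{-1}K_{BA}\succeq(1-r^2)K_{AA}=(1-r^2)\operatorname{Cov}(Z_A\mid Z_B)^{-1}.\qquad∎$$

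For the proposition, enlarge $B$ to $A^c$ and take $C=c$. Entrywise, $0\le C^{(\alpha)}\le C/\alpha$, so $\|C^{(\alpha)}\|\le1$ by Lemma C.3. Apply Lemma D.1 and Theorem 3.2 with trivial $\mathcal G$. ∎

### D.3 Proof of Theorem 3.3

We first pass from finite windows to the whole line. For $X\in\mathsf D(\alpha)$, let $E_S=\mathbb E[\,\cdot\mid X_{\mathbb Z\setminus S}]$ and $c_k=\|E_0E_k-E_{\{0,k\}}\|$.

**Lemma D.2.** The following hold for every $h\in L^2(X)$.

(a) $2\sum_{k\ge1}c_k\le\alpha$.

(b) For finite $\Lambda$, $\|h-E_\Lambda h\|^2\le(1-\alpha)^{-1}\sum_{i\in\Lambda}\|Q_ih\|^2$.

(c) $E_{[-N,N]}h\to\mathbb Eh$ as $N\to\infty$.

*Proof.* For a finite interval $W$, let $E^W_S=\mathbb E[\,\cdot\mid X_{W\setminus S}]$. By martingale convergence, $E_S^W\to E_S$ strongly as both ends of $W$ recede.

(a) The operator norm is lower semicontinuous under strong convergence. So for given $k_0$ and $\delta>0$, there is $N\ge k_0$ such that $c^W_{0k}\ge c_k-\delta$ for all $k\le k_0$ and all $W\supset[-N,N]$. Stationarity and Lemma C.3 then give, for $T>2N$,
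$$2(T-2N)\sum_{k=1}^{k_0}(c_k-\delta)\le\alpha T.$$
Let $T\to\infty$, then $\delta\to0$, then $k_0\to\infty$.

(b) If $h$ depends on finitely many sites, Lemmas C.2 and C.3 give the inequality in every large window. Pass to the limit and use density.

(c) Let $g$ be centered and measurable with respect to $\bigcap_N\sigma(X_t:|t|>N)$. Put $f=\mathbb E[g\mid X_\Lambda]$. Proposition 3.1 and martingale convergence give $\|E_\Lambda f\|\le\alpha\|f\|$. Therefore
$$\|f\|^2=\langle E_\Lambda f,g\rangle\le\alpha\|f\|\|g\|.$$
Letting $\Lambda\uparrow\mathbb Z$ gives $g=0$. The two-sided tail field is thus trivial, by an argument familiar from mixing theory (cf. Bradley, 2005). Reverse martingale convergence gives (c). ∎

Now let $\Lambda=[-N,N]$, $\mathcal G=\sigma(X_{\mathbb Z\setminus\Lambda})$, $A=[1,N]$ and $B=[-N,0]$. Put $C_{ij}=c_{|i-j|}$ for $i\ne j$. By Lemma D.2, $\|C\|\le\alpha$ and the system is irreducible.

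Let $r=r(\alpha)$. Let $G_k$ be the weighted adjacency operator on $\mathbb Z$ joining sites at distance $k$. An edge has weight $1/r$ if it joins $\{t\le0\}$ to $\{t\ge1\}$, and weight $1$ otherwise. Then $C^{(r)}$ is a principal submatrix of $\sum_kc_kG_k$.

Each $G_k$ is a disjoint union of $k$ infinite paths, and each path has exactly one edge of weight $1/r$. On such a path let $\psi(t)=r^{\ell(t)}$, where $\ell(t)$ is the path distance to the nearer endpoint of that edge. Then $G_k\psi=(r+1/r)\psi$ at every site. Since $\psi>0$, the Schur test gives $\|G_k\|\le r+1/r=2/\alpha$. Hence
$$\|C^{(r)}\|\le\frac2\alpha\sum_kc_k\le1.$$

Let $f$ depend on finitely many future observations. For large $N$, Lemma D.1 and Theorem 3.2 give
$$\mathbb E\operatorname{Var}(f\mid X_{\le0})\ge\mathbb E\operatorname{Var}(f\mid\mathcal G,X_B)\ge(1-r^2)\|f-E_\Lambda f\|^2 .$$
By Lemma D.2(c), the right side tends to $(1-r^2)\operatorname{Var}f$. Density gives $R^2_{\rm path}\le r^2$. Section 5 supplies the lower bounds. ∎

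For Remark 3.4, take $A=\{1\}$ instead. Then
$$1-\rho_Z^2=\frac{(K_{[1,N]}^{-1})_{11}}{(K_\Lambda^{-1})_{11}},$$
where $K_S$ is the Toeplitz matrix on $S$ with symbol $1/s$. The denominator is at most the diagonal entry $\int s$ of the inverse on $\mathbb Z$. The numerator equals $\det K_{[1,N-1]}/\det K_{[1,N]}$. By Szegő's limit theorem for positive continuous symbols (Grenander and Szegő, 1958), it tends to $\exp\int\log s$.

### D.4 Proof of Theorem 3.5

In this subsection we take essential suprema in Definition 2.2. This can only decrease the log-influences. It also makes them depend on the law alone, because changing the product reference measure leaves the ratios unchanged.

**Lemma D.3.** After site $k$ is integrated out, the log-influences satisfy $\beta'_{ij}\le\beta_{ij}+\beta_{ik}\beta_{jk}$. In particular, marginalization preserves a bound $\alpha_{\log}\le\lambda\le1$.

*Proof.* Fix two values at $i$, two values at $j$, and all remaining coordinates except $x_k=z$. Write $p_{00},p_{10},p_{01},p_{11}$ for the four resulting functions of $z$.

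The functions $U=\log(p_{10}/p_{00})$ and $V=\log(p_{01}/p_{00})$ have oscillations at most $4\beta_{ik}$ and $4\beta_{jk}$. Also $p_{11}\le e^{4\beta_{ij}}p_{00}e^{U+V}$. Put $\Psi(s,t)=\log\int p_{00}e^{sU+tV}$. The logarithmic ratio in Definition 2.2 for the marginal is at most
$$4\beta_{ij}+\Psi(1,1)+\Psi(0,0)-\Psi(1,0)-\Psi(0,1)=4\beta_{ij}+\int_0^1\!\!\int_0^1\partial_s\partial_t\Psi\,ds\,dt .$$
The integrand is a covariance of $U$ and $V$, so it is at most $(2\beta_{ik})(2\beta_{jk})$. This proves the first claim. Row $i$ loses $\beta_{ik}$ and gains at most $\lambda\beta_{ik}$, which proves the second. ∎

**Lemma D.4.** If $x,y\ge0$ and $x+y\le\frac12$, then
$$\cosh\big((1+y)x\big)\cosh y\le\cosh\frac{x+y+\sqrt{x^2+y^2}}2 .$$

*Proof.* Put $h=\sqrt{x^2+y^2}$, $z=(x+y+h)/2$, $a=(1+y)x$ and $s=a^2+y^2$. Since $(x+y-h)(x+y+h)=2xy$ and $x+y+h\le1$, we have $x+y\ge h+2xy$. Using also $h\ge x$, $\frac12\ge x+2xy$ and $a\le\frac32x$,
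$$z^2=\tfrac12\big(h^2+xy+(x+y)h\big)\ge h^2+\tfrac12xy+x^2y\ge h^2+2x^2y+2x^2y^2=s+x^2y^2\ge s+\tfrac49a^2y^2.$$

Let $F(u)=\cosh\sqrt u$. Its power series has positive coefficients. So $F'\ge\frac12$ on $[0,\infty)$, and $F''\le F''(1)=\frac1{4e}<\frac1{10}$ on $[0,1]$. As $a+y\le1$, Taylor's formula gives
$$\cosh a\cosh y=\tfrac12\big(F(s+2ay)+F(s-2ay)\big)\le F(s)+\tfrac15a^2y^2\le F(s)+\tfrac29a^2y^2\le F(z^2).\qquad∎$$

We now prove (1). For $n\le T-1$, let $\beta^n$ be the log-influence matrix of $X_0,\dots,X_n$. By Lemma D.3, its row sums are at most $\lambda\le\frac12$. For $1\le k\le n$ define
$$a^n_k=\beta^n_{n,n-k},\qquad b^n_k=\beta^n_{0,k},\qquad v^n=\tfrac12(a^n+b^n),\qquad \phi_n=\beta^n_{0,n}=v^n_n .$$
These play the roles of the forward coefficients, backward coefficients and partial autocorrelations in the Levinson–Durbin recursion (Durbin, 1960). We measure them in the norm
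$$\|a\|_*=\tfrac12(\|a\|_1+\|a\|_2).$$
Put $w_n=\|v^n\|_*$ and $w_0=0$.

**Step 1: the total budget.** Let $M_n=\sum_{i<j}\beta^n_{ij}$. Integrate out $X_n$. Writing $a=a^n$, Lemma D.3 gives
$$M_{n-1}\le M_n-\|a\|_1+\tfrac12\big(\|a\|_1^2-\|a\|_2^2\big)\le M_n-\|a\|_*,$$
where the last step uses $\|a\|_1+\|a\|_2\le1$. Integrating out $X_0$ and using stationarity gives the same inequality for $b^n$. Hence $w_n\le M_n-M_{n-1}$, and
$$\sum_{n=0}^{T-1}w_n\le M_{T-1}\le\lambda T/2.\tag5$$

**Step 2: the recursion.** Integrating out $X_0$ gives $a^{n-1}_k\le a_k^n+\phi_nb^n_{n-k}$. Integrating out $X_n$ gives $b^{n-1}_k\le b_k^n+\phi_na^n_{n-k}$. Therefore
$$v_k^{n-1}\le v_k^n+\phi_nv^n_{n-k}\qquad(1\le k<n).$$

Let $\bar v$ consist of the first $n-1$ entries of $v^n$, and put $x=\|\bar v\|_*$ and $y=\phi_n$. Then $w_{n-1}\le(1+y)x$ and $x+y\le\|v^n\|_1\le\frac12$. The function $u\mapsto\sqrt{u^2+y^2}-u$ is nonincreasing and $\|\bar v\|_2\le x$, so
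$$w_n=x+\frac y2+\frac{\sqrt{\|\bar v\|_2^2+y^2}-\|\bar v\|_2}2\ \ge\ \frac{x+y+\sqrt{x^2+y^2}}2 .$$
Lemma D.4 gives $\cosh w_{n-1}\cosh\phi_n\le\cosh w_n$. By induction,
$$\prod_{k=1}^n\cosh\phi_k\le\cosh w_n.\tag6$$

**Step 3: revealing the past.** Given the $k-1$ observations between them, $X_{t-k}$ and $X_t$ have log-influence at most $\phi_k$. By Lemma C.1, their conditional maximal correlation is at most $\tanh\phi_k$. So revealing $X_{t-k}$ multiplies the expected conditional variance of $f(X_t)$ by at least $1/\cosh^2\phi_k$.

By (6), $1-\rho_t^2\ge1/\cosh^2w_{t-1}$, that is, $\operatorname{artanh}\rho_t\le w_{t-1}$. Now (5) gives (1).

If $X\in\mathsf L(\lambda)$, then (1) holds for all $T$. By stationarity $\rho_t$ is nondecreasing, so $\rho_t\le\tanh(\lambda/2)$ for every $t$. Martingale convergence extends this to the infinite past. The two-state chain with $b=\lambda/2$ attains the bound. ∎

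### D.5 Proof of Theorem 4.1

(a) By changing one coordinate at a time, any two conditional laws of $X_T$ are within distance $\sum_jI_{j\to T}<1$. The same bound then holds for the laws of $m(x)+\epsilon$ and $m(x')+\epsilon$, for $x,x'$ in a set of full measure. The distance between $\epsilon$ and $\epsilon+u$ tends to $1$ as $|u|\to\infty$, so $m$ is essentially bounded.

(b) Fix $i<T$ and condition on $X_{-i-T}=x$. For almost every $x$, independence of $\epsilon$ gives
$$\mu_s(\cdot):=\frac{\mathbb E[\mathbf 1\{X_i\in\cdot\}e^{sm}\mid x]}{\mathbb E[e^{sm}\mid x]}=\frac{\mathbb E[\mathbf 1\{X_i\in\cdot\}e^{sY}\mid x]}{\mathbb E[e^{sY}\mid x]}=\frac{\mathbb E[P_i(\cdot\mid x,X_T)e^{sY}\mid x]}{\mathbb E[e^{sY}\mid x]}.$$
The last expression is a mixture of the laws $P_i(\cdot\mid x,x_T)$. So $\mu_s$ and $\mu_{-s}$ are within distance $I_{T\to i}<1$ for all $s$.

Suppose $m$ is not conditionally constant. As $s\to\infty$, the first expression shows that $\mu_s$ and $\mu_{-s}$ concentrate where $m$ is near its conditional essential supremum and infimum. Their distance then tends to $1$, a contradiction. Thus $Q_im=0$ for all $i<T$, and clearly $Q_Tm=0$. By Lemma C.3, $m$ is constant.

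For the final claim, suppose $\alpha(X_{1:T})<1$, and let $k$ be the smallest lag with $a_k\ne0$. Then $m$ is the sum of $a_k\epsilon_{T-k}$ and an independent variable. So $m$ is nonconstant. By (a), $m$ is bounded, which forces the noise to be bounded. This contradicts (b). ∎

### D.6 Proofs of Theorem 4.3 and Corollary 4.4

Let $h=\sum_{t=1}^qf_t(X_t)$ with $f_t(X_t)\in L^2$. Put $\xi_t=Q_th=Q_tf_t(X_t)$ and $U=\sum_t\|\xi_t\|^2$. Lemma D.2(b) and (c) give $\operatorname{Var}h\le U/(1-\alpha)$.

Lemma C.2(a), applied to $\phi=f_t(X_t)\pm f_u(X_u)$, gives $|\langle\xi_t,\xi_u\rangle|\le c_{|t-u|}\|\xi_t\|\|\xi_u\|$ for $t\ne u$. Hence $\|\sum_t\xi_t\|^2\le(1+\alpha)U$. Since $\operatorname{Cov}(h,\sum_t\xi_t)=U$, Cauchy–Schwarz gives $\operatorname{Var}h\ge U/(1+\alpha)$. Linear functions $f_t$ give Theorem 4.3.

For the corollary, condition on the test law and the pretraining data. The lower bound is then Theorem 3.5. The upper estimate above, with $\alpha=1/2$, bounds the variance of the context average by $2\operatorname{Var}(Y_0)/n$. Apply the triangle inequality in $L^2$ and average over the test law. ∎

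### D.7 Proof of Proposition 5.1

We use a weak, widely spread interaction of Kac type. Let $N=m^2$. Put $J_k=\lambda/(2m)$ for $N<|k|\le N+m$, and $J_k=0$ otherwise.

On a long cycle, the law proportional to $\exp(\sum_{i<j}J_{i-j}x_ix_j)$ has $\alpha_{\log}=\lambda$. Let $X$ be a subsequential weak limit as the cycle grows. Window probabilities stay bounded away from zero, so Lemma D.3 gives $X\in\mathsf L(\lambda)$. The series is centered, and
$$E_iX_i=\tanh h_i,\qquad h_i=\sum_jJ_{i-j}X_j .$$

Let $\Sigma$ be its covariance operator on $\ell^2(\mathbb Z)$, and let $J$ be convolution by $(J_k)$. Constants below depend only on $\lambda$. By Lemma D.2, every function $g$ of finitely many sites satisfies
$$\operatorname{Var}g\le(1-\lambda)^{-1}\sum_j\|Q_jg\|^2.\tag7$$
Hence $\|\Sigma\|=O(1)$ and $\mathbb Eh_0^2=O(1/m)$.

Put $e_i=\tanh h_i-h_i$. Since $\tanh^2u\le|u|$, flipping $X_j$ changes $e_i$ by at most $2J_{i-j}(|h_i|+1/m)$. So $\|Q_je_i\|=O(J_{i-j}m^{-1/2})$. Then (7) and $\|J\|\le\lambda$ give
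$$\operatorname{Var}\Big(\sum_ia_ie_i\Big)=O(\|a\|_2^2/m).$$

The residual $Q_iX_i=X_i-h_i-e_i$ is uncorrelated with $X_j$ for $j\ne i$. Its covariance with $X_i$ is $1-\mathbb E\tanh^2h_0=1-O(1/m)$. Therefore $(\mathrm{Id}-J)\Sigma=\mathrm{Id}+O(m^{-1/2})$ in operator norm, and
$$\Sigma=(\mathrm{Id}-J)^{-1}+O(m^{-1/2}).$$

The vectors $u_\ell=N^{-1/2}\mathbf 1_{(\ell N,(\ell+1)N]}$ are orthonormal and satisfy
$$Ju_\ell=\frac\lambda2(u_{\ell-1}+u_{\ell+1})+O(m^{-1/2}).$$
Expand $(\mathrm{Id}-J)^{-1}$ in its Neumann series, whose $n$-th term has norm at most $\lambda^n$. As $m\to\infty$,
$$\langle u_0,\Sigma u_\ell\rangle\longrightarrow\frac1{2\pi}\int_0^{2\pi}\frac{\cos\ell\theta}{1-\lambda\cos\theta}\,d\theta=\frac{r(\lambda)^{|\ell|}}{\sqrt{1-\lambda^2}}.$$
The correlation of the two block sums is $\langle u_0,\Sigma u_{-1}\rangle/\langle u_0,\Sigma u_0\rangle$, which tends to $r(\lambda)$. ∎
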